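# Error Rates of Robust MAP Inferences in Selective Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective Sum-Product Networks (SPNs) are probabilistic models in which Maximum-A-Posteriori (MAP) inference is tractable. A MAP inference is called robust if it remains the single maximizer when all weights vary in local credal sets. In this work, we ask how often an inference is robust and yet is not the mode of the network that generated the data. We show that if every binary sum node receives its ordinary $1-\alpha$ Clopper–Pearson interval, with no correction for multiplicity, then this happens with probability at most $\alpha/(1-\alpha)$. The bound holds for every network, every choice of true weights and every sample size, and no bound below $\alpha$ is possible. We also show that multiplying the robustness ratios obtained from increasing perturbations of the counts yields a finite-sample p-value, whose sample complexity has optimal order on a family of naive Bayes models. In contrast, robustness over a likelihood-ratio region can certify a wrong inference with probability tending to one.

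**Keywords:** Credal networks, sensitivity analysis, sum-product networks, rank verification, selective inference.

## 1. Introduction

Sum-Product Networks (SPNs) describe multivariate distributions by circuits of weighted sums and products [16]. When the children of every sum node have disjoint supports, the network is called *selective*. Its weights can then be estimated by counting, and its most probable configuration can be found in linear time [15].

A learned network may have many weights that rest on few observations, so its MAP configuration may be an accident of the sample. Sensitivity analysis addresses this concern by checking whether the configuration survives changes in the parameters. Algorithms exist for changes to one parameter [2] or to all parameters [4] of a graphical model. Building on credal SPNs [12], Villanueva Llerena and Mauá [19] gave such an algorithm for tree-shaped selective SPNs, and Mattei et al. [11] treated sentential decision diagrams. More recent work covers generative forests [5]. In [19], the size of the perturbation is tuned on validation data, and the value of a robustness verdict is assessed by experiment. This leaves open a basic question: *how often is a robust inference wrong?*

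The immediate way to obtain a bound is to make the credal set a confidence region for the whole weight vector. With $M$ sum nodes, the Bonferroni correction uses local error levels $\alpha/M$. Some correction seems unavoidable, since the inference depends on many weights and is selected, using the same data, among exponentially many candidates.

The closest earlier results belong to *rank verification*. Gutmann and Maymin [7] showed that an unadjusted two-sided comparison verifies the winner among independent populations from a location family. Hung and Fithian [8] verified the winner, its margin and the leading ranks in exponential families with a Schur-concave carrier. This includes the multinomial, that is, a single sum node. Goldwasser et al. [6] and Sood [18] removed the symmetry assumption for Gaussian observations, the latter for any known covariance. These results do not cover SPNs, whose candidates share parameters asymmetrically and may never occur in the sample. Moreover, Section 6.3 shows that the natural likelihood analogue of the Gaussian test fails in large networks.

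Other approaches give different guarantees. Locally simultaneous inference [21] begins with a confidence region for the whole distribution. Painsky [14] obtains distribution-free confidence sets for a winner from the candidates' raw frequencies, with radii that depend on the number of candidates or on their Rademacher complexity. Confidence limits for products of binomial parameters [1] concern a product chosen in advance. The certificates of Shorvon et al. [17] control search error in a distribution that can be evaluated exactly.

In this work we show that selective SPNs need no correction. With ordinary 95% intervals at all sum nodes, the probability of a robust but wrong inference is below 5.3%, even when the credal set almost never contains the true weights. The same bound covers the computed margin and robust rankings. Thus all three kinds of guarantee in [8] extend to arbitrary selective SPNs. We also turn the ratios computed in [19] into a p-value for the selected configuration.

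Section 2 fixes the notation. Sections 3 and 4 review selective and credal SPNs and define our credal sets. We prove the error bounds in Section 5 and examine their sharpness in Section 6. Section 7 concludes.

## 2. Notation

All random variables are finite-valued. They are divided into query variables $\mathbf X$ and evidence variables $\mathbf E$. The evidence $\mathbf e$ is fixed throughout and omitted from formulas. Logarithms are natural, and $0^0=1$.

For integers $a,b\ge0$ and a binomial variable $Z$ with $a+b$ trials and success probability $p$, we write

$$\beta_p(a,b)=\mathbb P(Z=a),\qquad F_p(a,b)=\mathbb P(Z\ge a).$$

Equivalently, $F_p(a,b)$ is the probability that $a$ successes occur before $b+1$ failures. It is therefore nonincreasing in $a$ and nondecreasing in $b$ and $p$.

A binomial median lies between the floor and the ceiling of the mean [9]. Consequently,

$$F_p(a,b)<1/2\quad\Longrightarrow\quad a>(a+b)p. \tag{1}$$

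## 3. Selective Sum-Product Networks

An SPN is a rooted acyclic directed graph whose leaves are indicators of values of variables and whose other nodes are sums and products. The arcs $i\to j$ leaving a sum node $i$ carry nonnegative weights $w_{ij}$ that add up to one. We assume that every sum node has at least two children, and we require three properties:

- **Completeness:** all children of a sum node involve the same variables.
- **Decomposition:** different children of a product node have no variable in common.
- **Selectivity:** for positive weights, no configuration makes two children of a sum node nonzero.

Nodes may have several parents.

Let $\mathtt S_{\mathbf w}(\mathbf x)$ be the probability of $(\mathbf x,\mathbf e)$ under weights $\mathbf w$. We call $\mathbf x$ a *candidate* if this probability is nonzero for positive weights, and we assume that there are at least two candidates. Each candidate has a *calculation tree*, which starts at the root and follows all children of product nodes and the one active child of each sum node. If $t(\mathbf x)$ is the incidence vector of the sum arcs in that tree, then [15]

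$$\mathtt S_{\mathbf w}(\mathbf x)=\prod_{i\to j}w_{ij}^{\,t_{ij}(\mathbf x)}.$$

Two distinct candidates use different arcs at some sum node that both visit.

A network is *binary* if each sum node has two children. Any network can be made binary by replacing its sum nodes with binary trees of sum nodes. This preserves selectivity and the family of represented distributions.

### 3.1. Learning the Weights

We fix the graph and observe $n$ independent complete records from the network with unknown weights $\mathbf w^\circ$. Let $N_{ij}$ be the number of records whose calculation tree uses the sum arc $i\to j$, and let $N_i=\sum_jN_{ij}$. The maximum likelihood estimate $\hat{\mathbf w}(N)$ has entries $N_{ij}/N_i$. We take it to be uniform at nodes with $N_i=0$.

Let $q(N)$ be the probability of observing the count vector $N$. Given distinct candidates $\mathbf x,\mathbf y$, we write

$$N^k=N+k\,\bigl(t(\mathbf y)-t(\mathbf x)\bigr),\qquad q_k=q(N^k),\qquad k\in\mathbb Z.$$

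The next result describes the probabilities along this line. It does not require $\mathbf x$ or $\mathbf y$ to occur in the data.

**Lemma 1** *Suppose that $q(N)>0$. If $N^k$ is nonnegative, then*

$$q_k=\prod_{i}\Bigl(N_i^k!\prod_j\frac{(w_{ij}^\circ)^{N_{ij}^k}}{N_{ij}^k!}\Bigr),$$

*where $i$ ranges over the sum nodes. Otherwise $q_k=0$.*

**Proof** Define the inflow of the root to be $n$. The inflow of any other node is the total inflow of its product parents plus the counts on the arcs from its sum parents. Call a vector *balanced* if the outgoing counts of each sum node add up to its inflow.

Generate all records together, visiting the nodes in topological order. By decomposition, a record reaches a node at most once. Given the earlier choices, the outgoing counts of a sum node are multinomial, with as many trials as its inflow. Hence the observed vector is balanced, and every nonnegative balanced integer vector has the displayed probability.

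The balance equations are linear in $(N,n)$, and both $t(\mathbf x)$ and $t(\mathbf y)$ satisfy them with $n=1$. So every $N^k$ is balanced. ■

### 3.2. Maximum-A-Posteriori Inference

The MAP inference $\mathbf x^*$ is the candidate maximizing $\mathtt S_{\hat{\mathbf w}}$. Here and below, ties are broken by a fixed order. The *true rival* of a candidate $\mathbf x$ is the candidate $\mathbf y\ne\mathbf x$ maximizing $\mathtt S_{\mathbf w^\circ}$, and we put

$$\rho(\mathbf x)=\mathtt S_{\mathbf w^\circ}(\mathbf y)/\mathtt S_{\mathbf w^\circ}(\mathbf x).$$

Ratios with zero denominator are taken to be infinite. We say that $\mathbf x$ is *wrong* if $\rho(\mathbf x)\ge1$, that is, if it is not the single maximizer under the true weights.

## 4. Credal Sum-Product Networks

A credal SPN is a family $\{\mathtt S_{\mathbf w}:\mathbf w\in\mathscr C\}$ of networks with a common graph [12]. For a closed set $\mathscr C$, define the *robustness ratio*

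$$V(\mathscr C,\mathbf x)=\max_{\mathbf y\ne\mathbf x}\ \max_{\mathbf w\in\mathscr C}\frac{\mathtt S_{\mathbf w}(\mathbf y)}{\mathtt S_{\mathbf w}(\mathbf x)}.$$

Following [19], we call $\mathbf x$ *robust* with respect to $\mathscr C$ if $V(\mathscr C,\mathbf x)<1$.

Suppose that $\mathscr C$ is a product of local sets $\mathscr C_i$ and that $\mathtt S_{\mathbf w}(\mathbf x)>0$ on $\mathscr C$. Write $\mathtt S^j$ for the subnetwork rooted at $j$. For each sum arc $i\to h$ in the tree of $\mathbf x$ and each other child $j$ of $i$, the method of [19] computes

$$\Bigl(\max_{\mathbf w_i\in\mathscr C_i}\frac{w_{ij}}{w_{ih}}\Bigr)\frac{\max_{\mathbf y}\max_{\mathbf w}\mathtt S^j_{\mathbf w}(\mathbf y)}{\min_{\mathbf w}\mathtt S^h_{\mathbf w}(\mathbf x)}.$$

For interval-valued weights, all these quantities are obtained in linear time. A rival's ratio is at most a product of such quantities, one for each place where its tree departs from that of $\mathbf x$. So if all are below one, the largest is an upper bound on $V$, and it equals $V$ in tree-shaped networks. Our error bounds remain valid when $V$ is replaced by an upper bound.

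### 4.1. Credal SPNs Obtained from Counts

We study two constructions. The first perturbs each count by at most $s$:

$$\mathscr C_s(N)=\{\mathbf w:\ |N_iw_{ij}-N_{ij}|\le s\text{ for every sum arc }i\to j\}.$$

This set contains the one given by the Imprecise Dirichlet Model (IDM) of strength $s$ [20], which only adds counts.

The second applies to binary networks. Fix $\alpha\in(0,1/2)$. If the two arcs of a node have counts $a$ and $b$, the Clopper–Pearson interval [3] for the weight of the first arc is

$$I(a,b)=\{p\in[0,1]:\ F_p(a,b)\ge\alpha/2,\ \ F_{1-p}(b,a)\ge\alpha/2\}=[\ell,u].$$

If $a=0$ then $\ell=0$. Otherwise $0<\ell<1$ and $F_\ell(a,b)=\alpha/2$. Symmetric statements hold for $u$, since $I(b,a)=1-I(a,b)$. We write $\mathscr I_\alpha(N)$ for the product of these local sets.

Both constructions allow weight zero on any arc with count zero. Thus, if $\mathtt S_{\mathbf w}(\mathbf x)>0$ throughout either set, every sum arc of $\mathbf x$ has been observed. When $q(N)>0$, it follows that $\mathtt S_{\mathbf w^\circ}(\mathbf x)>0$. We use these facts without further mention.

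## 5. Error Rates of Robust MAP Inferences

Our plan is to compare each sample that supports a wrong inference with much more probable samples whose estimates lead to the same inference. Different inferences use disjoint estimates, so summing over inferences costs nothing. The scheme of conditioning on a line and summing over possible winners comes from Hung and Fithian [8]. We need a version that permits an arbitrary auxiliary estimator.

A *randomized estimator* $\theta$ assigns a random weight vector to each count vector, using randomness independent of the data. It appears only in the proofs.

**Lemma 2** *Let $\delta\in(0,1)$, let $\theta$ be a randomized estimator, and let $\mathscr N$ be a set of count vectors of positive probability. Suppose that each $N\in\mathscr N$ is assigned a pair $(\mathbf x,\mathbf y)$ of distinct candidates and a closed set $\mathscr C(N)$ of weights. Assume that vectors assigned different pairs have disjoint sets. Assume also that, for each $N\in\mathscr N$, we have $\theta(N)\in\mathscr C(N)$ almost surely and*

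$$\sum_{k\ge1}q_k\,\mathbb P\bigl(\theta(N^k)\in\mathscr C(N)\bigr)\ \ge\ \Bigl(\frac1\delta-1\Bigr)\sum_{k\le0}q_k. \tag{2}$$

*Then $q(\mathscr N)\le\delta$.*

**Proof** Fix a pair. Let $\mathscr N'$ be the finite set of vectors assigned to it, and let $W$ be the union of their sets $\mathscr C(N)$. Partition the integer vectors into lines $\{N^k:k\in\mathbb Z\}$.

On a line $\Lambda$ that meets $\mathscr N'$, take $N$ to be the last point of $\mathscr N'$. Then $q(\mathscr N'\cap\Lambda)\le\sum_{k\le0}q_k$. The probability that the observed counts lie on $\Lambda$ and their estimate lies in $W$ is at least

$$q(\mathscr N'\cap\Lambda)+\sum_{k\ge1}q_k\,\mathbb P\bigl(\theta(N^k)\in\mathscr C(N)\bigr)\ \ge\ \frac{q(\mathscr N'\cap\Lambda)}{\delta}.$$

Summing over lines gives $q(\mathscr N')\le\delta\,\mathbb P(\theta\in W)$. The sets $W$ of different pairs are disjoint, so summing over pairs proves the claim. ■

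### 5.1. Perturbing the Counts

We begin with the simpler construction. Put $V_s=V(\mathscr C_s(N),\mathbf x^*)$, which is nondecreasing in $s$, and define

$$R=\prod_{s=1}^n\min\{1,V_s\}.$$

In words, we run the robustness analysis at strengths $1,2,\dots$ for as long as it succeeds, and we multiply the ratios. A single run already gives the bound $R\le V_s^{\,s}$. The following result states that $R$ is a p-value.

**Theorem 1** *For every selective SPN, every $\mathbf w^\circ$, every $n$ and every $\delta\in(0,1)$,*

$$\mathbb P(\mathbf x^*\text{ is wrong and }R\le\delta)\le\delta.$$

**Proof** Let $\mathscr N$ consist of the count vectors of positive probability in this event. Given $N\in\mathscr N$, let $\mathbf x=\mathbf x^*$, let $\mathbf y$ be its true rival, and let $K\ge1$ be the largest $s\le n$ with $V_s<1$. We apply Lemma 2 with $\mathscr C(N)=\mathscr C_K(N)$ and $\theta=\hat{\mathbf w}$. Each point of $\mathscr C(N)$ has $\mathbf x$ as its single maximizer, and $\mathbf x$ determines $\mathbf y$. Hence different pairs have disjoint sets.

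Every sum arc of $\mathbf x$ has count greater than $K$, since otherwise its weight could vanish in $\mathscr C_K(N)$. Also $\rho(\mathbf x)\ge1$. By Lemma 1, $q_k>0$ for $0\le k\le K$.

For these $k$, passing from $N$ to $N^k$ moves, removes or adds $k$ counts at each affected node. In all three cases,

$$N_i\,\hat w_{ij}(N^k)-N_{ij}=(N^k_{ij}-N_{ij})-(N^k_i-N_i)\,\hat w_{ij}(N^k)\in[-k,k].$$

Thus $\hat{\mathbf w}(N^k)\in\mathscr C_k(N)\subseteq\mathscr C(N)$.

At an affected node $i$, let $a$ and $b$ be the counts in $N$ of the arcs used by $\mathbf x$ and $\mathbf y$, where these exist. Whenever $N^{k-1}$ and $N^k$ are nonnegative, Lemma 1 gives $q_k/q_{k-1}=\rho(\mathbf x)\prod_ir_i(k)$, where

$$r_i(k)=\begin{cases}(a-k+1)/(b+k)&\text{if both candidates visit }i,\\ (a-k+1)/(N_i-k+1)&\text{if only }\mathbf x\text{ visits }i,\\ (N_i+k)/(b+k)&\text{if only }\mathbf y\text{ visits }i.\end{cases}$$

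For $1\le k\le K$, the corresponding factors of $\mathtt S_{\mathbf w}(\mathbf x)/\mathtt S_{\mathbf w}(\mathbf y)$ at $\mathbf w=\hat{\mathbf w}(N^k)$ are

$$\frac{a-k}{b+k},\qquad\frac{a-k}{N_i-k},\qquad\frac{N_i+k}{b+k}.$$

Each is at most $r_i(k)$, and their product is at least $1/V_k$. Hence $q_k/q_{k-1}\ge1/V_k$, and $q_K/q_0\ge1/R\ge1/\delta$.

Each $r_i(k)$ is nonincreasing in $k$. It follows that $q_{k+K}\ge q_k/\delta$ for every $k\le0$. Summing gives $\sum_{k\le K}q_k\ge\delta^{-1}\sum_{k\le0}q_k$, which implies (2). ■

### 5.2. Unadjusted Confidence Intervals

To get a nearly sharp constant for $\mathscr I_\alpha$, we replace maximum likelihood with the classical randomized median-unbiased estimator [10]. Given counts $a,b$, draw $U$ uniformly from $(0,1)$ and put

$$H(p)=F_p(a,b)-U\beta_p(a,b).$$

Let $\theta(a,b)$ solve $H(p)=1/2$. If there is no solution, set $\theta=0$ when $H>1/2$ throughout $[0,1]$, and $\theta=1$ when $H<1/2$ throughout. This is almost surely well defined, because $H$ is continuous and strictly increasing if $a+b>0$, and $H=1-U$ otherwise.

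Almost surely, $H(p)\le1/2$ implies $\theta(a,b)\ge p$. In particular, so does $F_p(a,b)\le1/2$. Replacing $U$ by $1-U$ shows that $\theta(b,a)$ is distributed as $1-\theta(a,b)$, so the order of the two arcs is immaterial. With $I(a,b)=[\ell,u]$, these facts and the monotonicity of $F$ give, almost surely,

$$\theta(a,b)\in[\ell,u],\qquad\theta(a',b')\le u\quad\text{for }0\le a'\le a,\ b'\ge b. \tag{3}$$

We first analyze a single node. Along a line, its counts have the form

$$(a_k,b_k)=(a-\xi k,\ b+\eta k),\qquad(\xi,\eta)\in\{(1,1),(1,0),(0,1)\}.$$

Define

$$g(k)=\frac{\beta_\ell(a_k,b_k)}{\beta_\ell(a,b)},\qquad f(k)=g(k)\,\mathbb P\bigl(\theta(a_k,b_k)\in[\ell,u]\bigr),$$

with both equal to zero if a count is negative.

**Lemma 3** *Suppose that $a\ge1$. Then $g(k)\le1$ for $k\le0$. Moreover, there is an integer $J$ such that $f(k)\ge1$ for $1\le k\le J$ and*

$$\sum_{k=1}^Jf(k)\ \ge\ \Bigl(\frac1\alpha-2\Bigr)\sum_{k\le0}g(k).$$

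**Proof** We consider only indices at which both counts are nonnegative. Write $\beta_k=\beta_\ell(a_k,b_k)$, $F_k=F_\ell(a_k,b_k)$ and $G_k=\sum_{j\le k}\beta_j$. The sequence $F_k$ is nondecreasing, with $F_0=\alpha/2$. It reaches one at $k=a$ if $\xi=1$, and it tends to one otherwise. Let $K\ge1$ be the first index with $F_K\ge1/2$.

*Monotonicity before $K$.* For $k<K$, (1) gives $a_k>(a_k+b_k)\ell$. For the types $(1,1)$, $(1,0)$ and $(0,1)$, the ratio $\beta_{k-1}/\beta_k$ is respectively

$$\frac{b_k\ell}{(a_k+1)(1-\ell)},\qquad\frac{(a_k+b_k+1)\ell}{a_k+1},\qquad\frac{b_k}{(a_k+b_k)(1-\ell)}.$$

All three are at most one. Hence $g(k)\le1$ for $k\le0$, and $g(k)\ge1$ for $0\le k<K$.

*Position of the estimate.* By (3), $\theta(a_k,b_k)\le u$ for $k\ge0$. For $0\le k<K$ we have $F_k<1/2$, so $\theta(a_k,b_k)\ge\ell$ and $f(k)=g(k)$. At $k=K$, the estimate is at least $\ell$ whenever $U\ge(F_K-1/2)/\beta_K$. Thus $\beta_0f(K)\ge\beta_K-F_K+1/2$, and

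$$G_0+\beta_0\sum_{k=1}^Kf(k)\ \ge\ G_K-F_K+\tfrac12. \tag{4}$$

*Comparison of $G$ and $F$.* We have $F_k=\sum_{j\le k}\lambda_j\beta_j$, where for the three types

$$\lambda_j=1,\qquad\lambda_j=1-\ell,\qquad\lambda_j=\frac a{a+b_j}.$$

The first identity is the binomial tail. The second sums over the number of successes before failure $b+1$. The third sums over the number of failures before success $a$.

In each case $\lambda_j$ lies in $(0,1]$ and is nonincreasing in $j$. Therefore $\mu=G_K/F_K$ satisfies $\mu\ge G_0/F_0\ge1$. The right-hand side of (4) is

$$(\mu-1)F_K+\tfrac12\ \ge\ \frac\mu2\ \ge\ \frac{G_0}{2F_0}=\frac{G_0}\alpha.$$

Put $A=G_0/\beta_0=\sum_{k\le0}g(k)\ge1$. We have shown that $\sum_{k=1}^Kf(k)\ge(1/\alpha-1)A$. Take $J=K$ if $f(K)\ge1$, and $J=K-1$ otherwise. In the latter case, the omitted term is less than $1\le A$. ■

We can now state the main result, which also covers rankings. Say that a list $(\mathbf x_1,\dots,\mathbf x_m)$ of some, but not all, candidates *holds at* $\mathbf w$ if

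$$\mathtt S_{\mathbf w}(\mathbf x_1)>\dots>\mathtt S_{\mathbf w}(\mathbf x_m)>\mathtt S_{\mathbf w}(\mathbf z)\quad\text{for every unlisted candidate }\mathbf z.$$

The list is *robust* if it holds throughout the credal set.

**Theorem 2** *Consider any binary selective SPN, any $\mathbf w^\circ$, any $n$ and any $\alpha\in(0,1/2)$. With robustness taken with respect to $\mathscr I_\alpha(N)$,*

$$\mathbb P(\text{some candidate is robust and wrong})\le\frac\alpha{1-\alpha}.$$

*The same bound holds for each of the following larger events:*

*(a) some candidate $\mathbf x$ is robust and has $\rho(\mathbf x)>V(\mathscr I_\alpha(N),\mathbf x)$;*

*(b) some robust list, of any length, fails to hold at $\mathbf w^\circ$.*

**Proof** We apply Lemma 2 with $\mathscr C(N)=\mathscr I_\alpha(N)$ and $\delta=\alpha/(1-\alpha)$, so that $1/\delta-1=1/\alpha-2$. The estimator $\theta$ applies the construction above independently at every sum node. By (3), $\theta(N)\in\mathscr I_\alpha(N)$ almost surely.

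We claim that (2) holds whenever $q(N)>0$ and $\mathbf x,\mathbf y$ satisfy

$$\tau:=\frac{\mathtt S_{\mathbf w^\circ}(\mathbf y)}{\mathtt S_{\mathbf w^\circ}(\mathbf x)}>\frac{\mathtt S_{\mathbf w}(\mathbf y)}{\mathtt S_{\mathbf w}(\mathbf x)}\quad\text{for all }\mathbf w\in\mathscr I_\alpha(N). \tag{5}$$

Note that (5) forces $\mathtt S_{\mathbf w}(\mathbf x)>0$ on $\mathscr I_\alpha(N)$, and hence $0<\tau<\infty$.

Let $D$ be the set of sum nodes at which $t(\mathbf x)$ and $t(\mathbf y)$ differ. For $i\in D$, let $\xi_i$ and $\eta_i$ indicate whether $\mathbf x$ and $\mathbf y$ visit $i$. Order the arcs of $i$ so that $\mathbf x$ uses the first if it visits, and $\mathbf y$ uses the second if it visits. The counts at $i$ then move along the line as described before Lemma 3. Let $\ell_i,g_i,f_i$ be the corresponding quantities.

Giving the first arc of each $i\in D$ the weight $\ell_i$, and choosing any allowed weights elsewhere, yields a point of $\mathscr I_\alpha(N)$. By (5),

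$$\tau':=\prod_{i\in D}\frac{(1-\ell_i)^{\eta_i}}{\ell_i^{\,\xi_i}}\in(0,\tau).$$

Put $\kappa=\tau/\tau'>1$. Lemma 1 and the independence of the local randomizations give

$$\frac{q_k}{q_0}=\kappa^k\prod_{i\in D}g_i(k),\qquad\frac{q_k}{q_0}\,\mathbb P\bigl(\theta(N^k)\in\mathscr I_\alpha(N)\bigr)=\kappa^k\prod_{i\in D}f_i(k). \tag{6}$$

If the first count at $i\in D$ is zero, then $\xi_i=0$ and $\ell_i=0$. Such a node has $g_i\le1$ everywhere and, by (3), $f_i(k)=1$ for $k\ge0$. Lemma 3 applies to all other nodes of $D$. There is at least one of these, because some node of $D$ is visited by both candidates.

Among those nodes, choose $h$ with the smallest value of $J$. In (6), every factor of the first product is at most one for $k\le0$. Every factor of the second is at least one for $1\le k\le J$. Therefore

$$\sum_{k\ge1}\kappa^k\prod_{i\in D}f_i(k)\ \ge\ \sum_{k=1}^Jf_h(k)\ \ge\ \Bigl(\frac1\alpha-2\Bigr)\sum_{k\le0}g_h(k)\ \ge\ \Bigl(\frac1\alpha-2\Bigr)\sum_{k\le0}\frac{q_k}{q_0}.$$

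This proves the claim. It remains to assign pairs to the count vectors of positive probability in each event.

For (a), take the robust candidate $\mathbf x$ and its true rival $\mathbf y$. Then (5) holds. Two intersecting credal sets cannot have different robust candidates, so different pairs have disjoint sets.

For (b), take the shortest robust list that fails at $\mathbf w^\circ$. Let $\mathbf x$ be its last entry, and let $\mathbf y$ be the unlisted candidate of largest true probability. All proper prefixes of the list are robust, so they hold at $\mathbf w^\circ$ by minimality. The failure of the list therefore means that $\tau\ge1$, and robustness gives (5). If the credal sets of two such count vectors intersect, both lists hold at a common point, so one is a prefix of the other. By minimality the lists coincide, and so do the pairs.

In both cases Lemma 2 gives the bound. ■

Part (a) gives the robustness ratio a statistical meaning. Whenever the inference is robust, we may report that it is at least $1/V$ times as probable as every alternative. The probability of issuing a false report is at most $\alpha/(1-\alpha)$.

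## 6. Examples

We now examine the constant in Theorem 2, the amount of data required by Theorem 1, and the likelihood-ratio alternative.

### 6.1. Sharpness and Coverage

Consider one sum node over a binary variable, with true weights $1/2$. Both candidates are wrong, as neither is the single maximizer. One of them is robust exactly when the interval excludes $1/2$. By the central limit theorem, this has probability tending to $\alpha$. The best constant in Theorem 2 therefore lies between $\alpha$ and $\alpha/(1-\alpha)$. In the same example, the IDM with any strength $s=o(\sqrt n)$ declares a candidate robust with probability tending to one.

Theorem 2 is not a consequence of coverage. Take a product of $n$ independent binary variables, each equal to one with probability $0.9$, and observe $n$ records. By Hoeffding's inequality, the true mode is robust with probability tending to one. Yet $\mathscr I_\alpha(N)$ contains $\mathbf w^\circ$ with probability $(1-\alpha+o(1))^n$, which tends to zero.

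The saving over the Bonferroni correction is substantial. For $10^4$ sum nodes and $\alpha=0.05$, the relevant normal quantiles are about $4.56$ and $1.96$. In large samples, the corrected intervals need about $5.4$ times as much data to reach the same width.

### 6.2. Sample Complexity

A naive Bayes model with a binary class and binary features is a binary selective SPN. We query the class, given the evidence that all features equal one.

Take equally likely classes and $m$ features. Each feature equals one with probability $1/2$ in class 0, and with probability $e^{-\gamma/m}/2$ in class 1. Class 0 then wins by a factor $e^\gamma$. The next result shows that on this family no valid rule improves on Theorem 1 by more than a constant factor.

**Proposition 1** *Let $0<\gamma\le1$ and $0<\delta\le1/8$. There is an absolute constant $C$ such that, if $n\ge Cm\gamma^{-2}\log(1/\delta)$, then with probability at least $1/2$ the inference is class 0 and $R\le\delta$.*

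*Conversely, suppose that a rule certifies a wrong inference with probability at most $\delta$ under every choice of weights. If it issues a certificate with probability at least $1/2$ in this model, then $n\ge m\gamma^{-2}\log(1/(4\delta))$.*

**Proof** Both class counts are at least $n/4$ except with probability $O(1/n)$. Given such counts, the $2m$ feature frequencies are independent and unbiased, with variances at most $1/n$. The class frequency is also unbiased, with variance at most $1/n$.

Expand the estimated log-ratio of the two candidates to first order about $\mathbf w^\circ$. By the Chebyshev and Markov inequalities, with probability at least $1/2$ the class counts are as above, the linear term is $O(\sqrt{m/n})$, and the squared errors of the weights sum to $O(m/n)$. All true weights on the two trees exceed $0.18$. For large $C$, it follows on this event that all their counts are at least $n/40$ and that the estimated log-ratio is at least $\gamma/2$.

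On $\mathscr C_s(N)$, each of these weights is within a factor $1\pm40s/n$ of its estimate. So for $s\le n/80$,

$$\log V_s\le-\gamma/2+120(m+1)s/n.$$

Taking $s=\lfloor\gamma n/(480(m+1))\rfloor$ gives $R\le V_s^{\,s}\le e^{-\gamma s/4}\le\delta$ when $C$ is large.

For the converse, compare with the model $\gamma=0$, in which every certificate is wrong. Let $\mathrm{kl}$ denote the binary relative entropy. Since $\mathrm{kl}(p,1/2)\le4(p-1/2)^2$, the relative entropy per record is at most $\gamma^2/(2m)$. The data processing inequality gives

$$\frac{n\gamma^2}{2m}\ \ge\ \mathrm{kl}(1/2,\delta)\ \ge\ \frac12\log\frac1{4\delta}.\qquad■$$

The two theorems are thus complementary. In this model the log-ratio varies by order $m/\sqrt n$ over $\mathscr I_\alpha(N)$, so the intervals call for order $m^2/\gamma^2$ records, and $R$ is preferable for large $m$. With few weights the intervals can be sharper. For one node with counts 15 and 5, the 95% interval excludes $1/2$, whereas $R=\frac6{14}\cdot\frac7{13}\cdot\frac8{12}\cdot\frac9{11}\approx0.126$.

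### 6.3. Likelihood Regions

For Gaussian data, the test of [18] verifies a winner whenever it wins throughout a likelihood region whose threshold does not depend on the dimension. The corresponding region for an SPN is

$$\mathscr L_c(N)=\Bigl\{\mathbf w:\ \sum_{i\to j}N_{ij}\log\frac{\hat w_{ij}}{w_{ij}}\le c\Bigr\}.$$

It admits no guarantee like ours, even with two candidates and a threshold that grows logarithmically with the number of weights. The cause is an accumulation of small biases, as in the incidental parameter problem [13].

**Proposition 2** *There are naive Bayes models with $n^2+1$ features such that, given $n$ records and any nonnegative $c=o(n)$, the less probable class is robust with respect to $\mathscr L_c(N)$ with probability tending to one.*

**Proof** Give classes 0 and 1 probabilities $2/3$ and $1/3$. The first feature equals one with probability $1/4$ in class 0 and $3/4$ in class 1. The other $m=n^2$ features are fair coins in both classes. With all features equal to one, the two candidates have probabilities $2^{-m}/6$ and $2^{-m}/4$. So class 0 is the less probable.

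With probability tending to one, the class counts are $n_0=(2/3+o(1))n$ and $n_1=(1/3+o(1))n$. Condition on such counts. By Hoeffding's inequality, all estimated weights on the two trees exceed $1/5$ with probability tending to one.

Let $\phi(z)=\log\max\{z,1/5\}$, and let $Z$ be the mean of $\nu$ fair coins. Taylor expansion and the Lipschitz property of $\phi$ give

$$\mathbb E\,\phi(Z)=-\log2-\frac1{2\nu}+O(\nu^{-3/2}),\qquad\operatorname{Var}\phi(Z)=O(1/\nu).$$

By Chebyshev's inequality, with probability tending to one the estimated log-ratio of class 0 to class 1 is

$$m\Bigl(\frac1{2n_1}-\frac1{2n_0}\Bigr)+o(n)=\Bigl(\frac34+o(1)\Bigr)n.$$

For $\mathbf w\in\mathscr L_c(N)$, Pinsker's inequality gives $\|\mathbf w-\hat{\mathbf w}\|_2^2=O(c/n)=o(1)$. The relevant weights therefore stay above $1/10$. By the Cauchy–Schwarz inequality, the log-ratio changes by $O(\sqrt{mc/n})=o(n)$. It remains positive throughout $\mathscr L_c(N)$. ■

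## 7. Conclusion

Robustness of MAP inference in selective SPNs was introduced as a diagnostic. We showed that, for suitable credal sets, it is also a statistical test whose error bound depends on neither the size of the network nor the number of candidates. Unadjusted Clopper–Pearson intervals give error at most $\alpha/(1-\alpha)$ for the winner, its margin and robust rankings. Perturbing the counts gives a p-value that existing algorithms compute in tree-shaped networks and bound in general.

The guarantees assume complete data generated by a network with the given graph, which must be fixed in advance or learned from separate data. They hold for each piece of evidence chosen independently of the training sample. They bound the joint probability of being robust and wrong, and they concern the true mode rather than the label of an individual test record. It remains open whether $\alpha/(1-\alpha)$ can be replaced by $\alpha$, and what survives when the graph is misspecified.
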